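# The sign of the modified secant correction on exact line search steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Dai–Kou conjugate gradient method of Faramarzi and Amini uses function values only through the positive part of a scalar $\theta$. We ask for which objective functions this positive part vanishes on every exact line search step, in every descent direction. Let $f$ be a continuously differentiable function of $n\ge2$ variables that has bounded level sets and is not constant on any open set. We prove that this happens if and only if $f$ is an increasing convex function of a positive definite quadratic. Neither convexity nor second derivatives are assumed. For $n\ge3$, the result also holds inside a single bounded connected level set. In the plane this local version fails: the level curves must move by the affine curve shortening flow, and every smooth closed convex curve of positive curvature bounds an example. We also treat the opposite sign for pseudoconvex functions, and prove a stability result for uniformly convex functions with Lipschitz gradient.

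**Keywords:** Conjugate gradient methods, Modified secant condition, Exact line search, Ellipsoids, Affine curve shortening flow.

**AMS Subject Classification:** 90C30, 65K05, 52A20, 53E10.

## 1 Introduction

Consider the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$
where $f$ has a continuous gradient $g$. A conjugate gradient (CG) method for (1) has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{2}$$
where $g_k=g(x_k)$. Put $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. Dai and Kou [6] proposed the parameter
$$\beta_k^{DK}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}-\frac{\|y_{k-1}\|^2\,g_k^Td_{k-1}}{(d_{k-1}^Ty_{k-1})^2}. \tag{3}$$

Formula (3) contains no function values. Zhang et al. [17] and Zhang and Xu [18] brought these values into the secant equation through the scalar
$$\theta(x,x')=6\big(f(x)-f(x')\big)+3\big(g(x)+g(x')\big)^T(x'-x), \tag{4}$$
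and Yabe and Takano [16] gave this correction a weight $\psi_k\ge0$. Faramarzi and Amini [7], following Li et al. [9], kept only its positive part:
$$z_{k-1}^+=y_{k-1}+\psi_k\frac{\max\{0,\theta_{k-1}\}}{s_{k-1}^Tu_{k-1}}\,u_{k-1},\qquad \theta_{k-1}=\theta(x_{k-1},x_k), \tag{5}$$
where $s_{k-1}^Tu_{k-1}\ne0$. Their MDK algorithm uses $z_{k-1}^+$ in the denominators of (3) and truncates the result at zero. They proved sufficient descent and global convergence. When $g_k^Td_{k-1}=0$, their parameter is
$$\beta_k^{MDK+}=\frac{\max\{0,\beta_k^{DK}\}}{1+\psi_k\max\{0,\theta_{k-1}\}/s_{k-1}^Ty_{k-1}}. \tag{6}$$

The modification is therefore active only when $\theta_{k-1}>0$. This never happens for a quadratic, and there are other such functions. If $f=q^2$, where $q(x)=\frac12x^TAx$ and $A$ is positive definite, then
$$\theta(x,x+s)=3\big(q(x+s)-q(x)\big)\,s^TAs,$$
which is negative on every step that decreases $f$. The test problem POWER has this form, and Table 1 of [7] reports identical counts on it for the modified and unmodified methods. This suggests the following question.

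*For which functions is the correction in (5) inactive on every exact line search step?*

The closest earlier results concern equalities. The number $\theta/3$ is the difference of the two Bregman distances between $x$ and $x'$. For convex functions of Legendre type, it vanishes for all pairs only when $f$ is quadratic; see Nilsson and Giselsson [12].

For a smooth function, $\theta=\frac12D^3f(x')[s,s,s]+o(\|s\|^3)$, so our question is related to the vanishing of third derivatives tangent to the level sets. The Maschke–Pick–Berwald theorem [13] says that a smooth nondegenerate hypersurface of dimension at least two with zero cubic form is a quadric. Carrero et al. [4] also constrain tangential third derivatives of a smooth convex potential, starting from an exact balance condition.

Here we have only an inequality, on a set of pairs of codimension one, and a single derivative of $f$. We replace Taylor expansion by two classical area formulas, Mamikon's theorem on tangent sweeps [2] and the formula behind Dupin's theorem on floating bodies. The link between caps of constant area and the cube root of the curvature goes back to Blaschke and underlies the scheme of Moisan [11]. The new point is that a one-sided bound on $\theta$ forces these cap areas to be constant to leading order.

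Section 2 derives an equation for the level curves of $f$ in every plane. Section 3 contains the classification and the planar examples. Section 4 applies the results to the MDK algorithm and the Wolfe conditions, and Section 5 concludes.

## 2 Exact steps and level curves

We work under the following hypotheses.

**Assumption 1**

(A1) The function $f:\mathbb R^n\to\mathbb R$, $n\ge2$, is continuously differentiable.

(A2) Either $\Omega$ is a bounded connected component of $\{f<b\}$ for some $b\in\mathbb R$, or else $\Omega=\mathbb R^n$, $b=\infty$ and all sets $\{f\le a\}$ are bounded.

(A3) The function $f$ is not constant on any nonempty open subset of $\Omega$.

The sets $K_a=\{x\in\Omega: f(x)\le a\}$ are then compact for $a<b$.

A pair $(x,x')$ with $x\in\Omega$ and $s=x'-x$ is an *exact step* if
$$g(x+ts)^Ts<0\quad(0\le t<1),\qquad g(x')^Ts=0 .$$
Thus the line search stops at the first stationary point. Every descent direction gives exactly one exact step, and this step stays in $\Omega$. Exact steps and the values of $\theta$ are invariant under affine changes of variables. If $x=x'+tv$ with $t>0$, and $\varphi(t)=f(x'+tv)-f(x')$, then on an exact step
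$$\theta(x,x')=6\varphi(t)-3t\varphi'(t)=-3t^3\,\frac{d}{dt}\frac{\varphi(t)}{t^2}. \tag{7}$$

We call $f$ *pseudoconvex on $\Omega$* if $\Omega$ is convex and, for all $x,x'\in\Omega$,
$$g(x)^T(x'-x)\ge0\ \Longrightarrow\ f(x')\ge f(x). \tag{8}$$
In that case every stationary point in $\Omega$ minimizes $f$ on $\Omega$. For $\min_\Omega f<a<b$, the set $K_a$ is a convex body whose boundary is the $C^1$ hypersurface $\Omega\cap\{f=a\}$.

**Property (S).** The function $f$ is pseudoconvex on $\Omega$, and $\theta$ does not take both positive and negative values on the exact steps with $g(x')\ne0$.

Conditions (A1), (A2) and (S) pass to the restriction of $f$ to any affine subspace of dimension at least two that meets $\Omega$. None of the lemmas below uses (A3), so they apply to these restrictions.

**Lemma 1.** *Suppose that (A1) and (A2) hold and that $\theta\le0$ on every exact step. Then $f$ is pseudoconvex on $\Omega$, and so it has property (S).*

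*Proof.* Let $\varphi$ be the restriction of $f$ to a line, and let $I$ be a maximal parameter interval on which the line lies in $\Omega$. Let $(t_0,t_1)\subset I$ be a maximal interval on which $\varphi'>0$. Since the sets $K_a$ are compact, $t_0\in I$, and hence $\varphi'(t_0)=0$. The step from $t\in(t_0,t_1)$ to $t_0$ is exact, so
$$(t-t_0)\varphi'(t)\ge2\big(\varphi(t)-\varphi(t_0)\big).$$
The right side is positive and increasing. Hence $\varphi'$ cannot vanish at $t_1$, and $t_1$ is the right end of $I$.

Thus a positive slope persists to the right and, symmetrically, a negative slope persists to the left. This proves (8) whenever $[x,x']\subset\Omega$. It also shows that $f\le\max\{f(x),f(x')\}$ on such a segment.

To prove that $\Omega$ is convex, let $x\in\Omega$ and $f(x)<a<b$. Let $U$ be the component of $\{f<a\}$ containing $x$. The set of $x'\in U$ with $[x,x']\subset U$ is open. It is also closed in $U$, because a limiting segment lies in $K_a\subset\Omega$, and then $f<a$ on it by the previous paragraph. Hence this set is all of $U$. Since $\Omega$ is path connected, any given point of $\Omega$ belongs to $U$ for $a$ close enough to $b$. $\square$

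In the plane we write $\nu=(\cos\omega,\sin\omega)$ and $e=(-\sin\omega,\cos\omega)$. Let $K$ be a convex body in the interior of a convex body $K'$, and let $h(\omega)=\max_{x\in K}\nu^Tx$. For all but countably many $\omega$, this maximum is attained at a single point $\bar x=h\nu+h'e$. Define $t_\pm(\omega)>0$ by $\bar x\pm t_\pm e\in\partial K'$, and define the cap area
$$S(\omega)=\operatorname{area}\{x\in K':\nu^Tx\ge h(\omega)\}.$$
The next lemma records the two classical formulas, without smoothness assumptions.

**Lemma 2.** *The function $S$ is Lipschitz continuous, and*
$$\operatorname{area}(K'\setminus K)=\frac12\int_0^{2\pi}t_+^2\,d\omega=\frac12\int_0^{2\pi}t_-^2\,d\omega, \tag{9}$$
$$S'(\omega)=\tfrac12\big(t_+^2-t_-^2\big)\quad\text{for almost every }\omega. \tag{10}$$

*Proof.* Suppose first that $\partial K$ is smooth with positive curvature. Then $(\omega,t)\mapsto\bar x\pm te$, $t>0$, is a bijection onto the exterior of $K$ with absolute Jacobian $t$, which gives (9). A general $K$ is a limit of such bodies. The contact points converge for almost every $\omega$, so (9) follows by dominated convergence.

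Let $G(\omega,p)$ be the area of $K'\cap\{\nu^Tx\ge p\}$. On the lines that meet the interior of $K'$, this is a $C^1$ function. If the chord is $\{p\nu+\xi e:\xi_-\le\xi\le\xi_+\}$, then
$$G_p=-(\xi_+-\xi_-),\qquad G_\omega=\tfrac12(\xi_+^2-\xi_-^2).$$
Now $S=G(\omega,h(\omega))$, the function $h$ is Lipschitz, and $\xi_\pm=h'\pm t_\pm$. The chain rule gives (10). $\square$

The following lemma is the main step of the paper.

**Lemma 3.** *Let $n=2$, and suppose that (A1), (A2) and (S) hold. For every $a\in(\min_\Omega f,b)$, the curve $\partial K_a$ is of class $C^2$, and its curvature $\kappa$ satisfies*
$$\kappa\,\|g\|^3=C(a),\qquad C(a)=2\pi\Big(\int_{\partial K_a}\|g\|^{-3}\,d\ell\Big)^{-1}, \tag{11}$$
*where $d\ell$ is arc length. The support function $h(\omega,a)$ of $K_a$ has jointly continuous derivatives $h_a,h_\omega,h_{\omega\omega}$, and*
$$h_a=\big(C(a)\,(h+h_{\omega\omega})\big)^{-1/3}. \tag{12}$$

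*Proof.* We apply Lemma 2 with $K=K_a$ and $K'=K_{a+\varepsilon}$. Put $V(a)=\operatorname{area}K_a$ and $w(\omega)=1/\|g(\bar x)\|$. Let $m$ be the image of arc length on $\partial K_a$ under the map that sends a point to its normal angle. Write $m=\rho\,d\omega+m_s$, where $m_s$ is singular.

*Step 1: pointwise limits.* For almost every $\omega$, both one-sided derivatives of the measure $m$ exist and equal $\rho(\omega)\in[0,\infty)$. Fix such an $\omega$, and use coordinates $\bar x+\xi e+\eta\nu$. Near $\bar x$, the level curve is a graph $\eta=-k(\xi)$, where $k$ is convex and $C^1$, and $k(0)=k'(0)=0$. The choice of $\omega$ gives $\xi/k'(\xi)\to\rho$ as $\xi\to0$, and hence $\xi^2/k(\xi)\to2\rho$.

By the mean value theorem in $\eta$,
$$f(\bar x+\xi e+\eta\nu)-a=\frac{\eta+k(\xi)}{w}\,(1+o(1))\qquad\text{as }(\xi,\eta)\to0 .$$
The cap shrinks to $\bar x$ as $\varepsilon\downarrow0$. It therefore lies between the two regions $0\le\eta\le(1\pm o(1))\varepsilon w-k(\xi)$. Consequently,
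$$\frac{t_\pm^2}{\varepsilon}\to2\rho w,\qquad \frac{S}{\varepsilon^{3/2}}\to\frac43\sqrt{2\rho w^3}. \tag{13}$$
These limits are also valid when $\rho=0$.

*Step 2: monotonicity.* If the contact point is unique, then $f(\bar x\pm te)>f(\bar x)$ whenever $t>0$ and $\bar x\pm te\in\Omega$. By (8), the pair $(\bar x\pm te,\bar x)$ is then an exact step, and $g(\bar x)\ne0$.

By (7) and (S), the quotient $t_\pm^2/\varepsilon$ is monotone in $\varepsilon$. The direction of monotonicity is the same for all $\omega$, all $a$ and both signs. By (9), the same holds for $(V(a+\varepsilon)-V(a))/\varepsilon$. Hence $V$ is concave or convex.

Monotone convergence in (9) and (13), and the coarea formula, give two expressions for $V'$:
$$V'(a)=\int_0^{2\pi}\rho w\,d\omega,\qquad V'(a)=\int_{\partial K_a}\frac{d\ell}{\|g\|}>0 .$$
The second integral exceeds the first by at least the mass of $m_s$ divided by $\max_{\partial K_a}\|g\|$. Thus $m_s=0$. In particular, $K_a$ is strictly convex and $w$ is continuous.

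*Step 3: constancy.* Since $V'$ is monotone, it is differentiable at almost every $a$. Fix such a level. By Step 2, the difference $t_\pm^2-2\varepsilon\rho w$ has the same sign for almost all $\omega$. Hence (9) gives
$$\int_0^{2\pi}\big|t_\pm^2-2\varepsilon\rho w\big|\,d\omega=2\,\big|V(a+\varepsilon)-V(a)-\varepsilon V'(a)\big|=O(\varepsilon^2).$$
By (10), the total variation of $S$ is $O(\varepsilon^2)$. The oscillation of $S/\varepsilon^{3/2}$ therefore tends to zero, and (13) shows that $\rho w^3$ equals a constant almost everywhere. This constant is positive because $V'(a)>0$.

Thus $d\ell=\rho\,d\omega$, where $\rho$ is a positive multiple of the continuous function $\|g\|^3$. So the curve is $C^2$ and $\kappa\|g\|^3$ is constant on it. The identity $\int\kappa\,d\ell=2\pi$ gives (11).

*Step 4: all levels.* Equation (11) says that the normal turns through the angle $C(a)\int\|g\|^{-3}d\ell$ along every arc. By the implicit function theorem, the level curves depend continuously on $a$ in the $C^1$ topology. This integral identity therefore extends from almost every level to every level, and so does (11).

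The contact point $\bar x(\omega,a)$ is unique, and hence jointly continuous. We have
$$h_\omega=e^T\bar x,\qquad h+h_{\omega\omega}=\frac1\kappa=\frac{\|g(\bar x)\|^3}{C(a)}.$$
Moving from $\bar x(\omega,a)$ along $\nu$ to a nearby level $a'$ gives
$$h(\omega,a')-h(\omega,a)\ge\frac{a'-a}{\|g(\bar x)\|}+o(|a'-a|).$$
Exchanging $a$ and $a'$ gives the reverse inequality. Hence $h_a=1/\|g(\bar x)\|$, which proves (12). $\square$

**Lemma 4.** *If all the curves $\partial K_a$ in Lemma 3 are ellipses, then they are concentric and homothetic.*

*Proof.* Let $\hat h=\frac12(h(\omega,a)+h(\omega+\pi,a))$ be the support function measured from the centre. On an ellipse, $\hat h^3(h+h_{\omega\omega})$ is independent of $\omega$. So (12) reads $h_a=\lambda(a)\hat h$ for some function $\lambda$.

The right side has period $\pi$ in $\omega$. Hence $h(\omega,a)-h(\omega+\pi,a)$ is independent of $a$, and the centre is fixed. Then $\partial_a\log\hat h=\lambda(a)$, which proves homothety. $\square$

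## 3 Rigidity properties

In three variables, equation (11) holds in every plane, and this is very restrictive.

**Lemma 5.** *Let $n=3$, and suppose that (A1), (A2) and (S) hold. Then $K_a$ is an ellipsoid for every $a\in(\min_\Omega f,b)$.*

*Proof.* Write $K=K_a$ and $h(\nu)=\max_{x\in K}\nu^Tx$ for $\nu\in\mathbb R^3$. The plane $P=\{\nu^Tx=p\}$ meets the interior of $K$ exactly when $\zeta=(\nu,p)$ belongs to the connected open cone
$$\mathcal C=\{(\nu,p):-h(-\nu)<p<h(\nu)\}\subset\mathbb R^4 .$$
Let $c(\zeta)$ be $\|\nu\|^2$ times the constant (11) for the restriction of $f$ to $P$. The function $c$ is positive, even and homogeneous of degree two. It is continuous by the integral formula in (11), because $P$ is transversal to $\partial K$. We show that it is a quadratic form.

By Alexandrov's theorem [15], $\partial K$ has a second order expansion at almost every point. Let $x$ be such a point, with second fundamental form $\mathrm{II}_x$. Suppose that $P$ passes through $x$, and let $g_P$ be the component of $g=g(x)$ parallel to $P$. By Meusnier's formula, the section has curvature $\mathrm{II}_x(e,e)\|g\|/\|g_P\|$ at $x$, where $e$ is the unit vector along $g\times\nu$. Since $\|g\times\nu\|=\|\nu\|\,\|g_P\|$, we obtain
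$$c(\nu,\nu^Tx)=\|g\|\;\mathrm{II}_x(g\times\nu,\;g\times\nu)\qquad\text{for all }\nu\text{ not parallel to }g. \tag{14}$$

Let $\Lambda$ be a line meeting the interior of $K$. The vectors $\zeta$ whose planes contain $\Lambda$ form, together with $0$, a two-dimensional subspace. If $\Lambda$ passes through a point $x$ as above, then (14) shows that $c$ is a quadratic form on this subspace. Such lines are dense, so by continuity the same holds for every $\Lambda$.

Fix $\zeta_0\in\mathcal C$. Consider the vectors $\zeta$ whose planes cross the plane of $\zeta_0$ in a line meeting the interior of $K$. They form a nonempty open set, which contains a basis $\zeta_1,\dots,\zeta_4$ of $\mathbb R^4$. These four vectors keep the crossing property when $\zeta_0$ is moved slightly.

Hence, for small $t_i$, the function $c(\zeta_0+\sum t_i\zeta_i)$ is a polynomial of degree at most two in each $t_i$ separately. By Lagrange interpolation, it is a polynomial in $(t_1,\dots,t_4)$. Since $\mathcal C$ is connected and $c$ is homogeneous, $c$ is the restriction of a single quadratic form on $\mathbb R^4$, which we also call $c$.

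Letting $\nu\to g(x)$ in (14) shows that $c$ vanishes on the tangent plane at $x$. By density and continuity of the normal, $c(\nu,h(\nu))=0$ for all $\nu$. Since $c$ is even, also $c(\nu,-h(-\nu))=0$. Therefore
$$c(\nu,p)=\gamma\,\big(h(\nu)-p\big)\big(p+h(-\nu)\big),$$
where $-\gamma$ is the coefficient of $p^2$, and $\gamma>0$ because $c>0$ on $\mathcal C$.

It follows that $h(\nu)-h(-\nu)$ is linear and $h(\nu)h(-\nu)$ is quadratic. Hence $(h(\nu)+h(-\nu))^2$ is a positive definite quadratic form. So $h$ is a linear form plus the square root of a positive definite form, and $K$ is an ellipsoid. $\square$

In two variables we need the *affine curve shortening flow*, which moves a convex curve inward with normal speed $\kappa^{1/3}$. If $\tau$ denotes reversed time, the support function satisfies
$$h_\tau=(h+h_{\omega\omega})^{-1/3}. \tag{15}$$
The flow is invariant under $(x,\tau)\mapsto(\lambda x,\lambda^{4/3}\tau)$. By the comparison principle, nested curves remain nested. We call a closed convex $C^\infty$ curve of positive curvature an *oval*, and use the following published results.

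**Theorem 1.** (a) [1, 14] *Every oval has a unique smooth evolution by ovals, which shrinks to a point in finite time. After rescaling about that point to constant area, the curves converge in $C^\infty$ to an ellipse.*

(b) [5, 8] *A solution by ovals that exists for all sufficiently negative times consists of ellipses.*

**Lemma 6.** *Under the hypotheses of Lemma 3, the curves $\partial K_a$ are ovals, and they form a smooth solution of (15) after a change of parameter $\tau=\tau(a)$. If $\Omega=\mathbb R^2$, they are ellipses.*

*Proof.* Define $\tau$ by $d\tau=C(a)^{-1/3}da$. Then (12) becomes (15).

The difference quotients $v$ of $h$ in $\omega$ are locally bounded and solve linear equations $-v_\tau=\gamma\,(v+v_{\omega\omega})$. By Lemma 3, the coefficients $\gamma$ are locally equicontinuous and locally bounded between positive constants. Interior $L^p$ estimates [10] give $h_\omega\in W^{2,1}_{p,\mathrm{loc}}$ for every $p<\infty$. Hence $h_{\omega\omega}$ is locally Hölder continuous, and repeated use of the Schauder estimates shows that $h$ is smooth.

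Now let $\Omega=\mathbb R^2$. Fix a level $a_1$ and a disc of radius $R_1$ containing $K_{a_1}$. For any $R>R_1$ and all large $a$, the set $K_a$ contains the concentric disc of radius $R$. Comparison with a shrinking circle gives
$$\tau(a)-\tau(a_1)\ge\tfrac34\big(R^{4/3}-R_1^{4/3}\big).$$
Thus $\tau(a)\to\infty$ as $a\to\infty$, and Theorem 1(b) applies. $\square$

We can now answer the question. Call $f$ a *transformed quadratic on $\Omega$* if
$$\Omega=\{q<R\},\qquad f=F\circ q\ \text{ on }\Omega,\qquad q(x)=\tfrac12(x-x^*)^TA(x-x^*), \tag{16}$$
where $A$ is symmetric positive definite, $0<R\le\infty$, and $F$ is strictly increasing on $[0,R)$.

**Theorem 2.** *Suppose that Assumption 1 holds, and that either $n\ge3$ or $\Omega=\mathbb R^2$.*

(a) *We have $\theta\le0$ on every exact step if and only if $f$ has the form (16) with $F$ convex.*

(b) *Let $f$ be pseudoconvex on $\Omega$. Then $\theta\ge0$ on every exact step if and only if $f$ has the form (16) with $F$ concave.*

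*For pseudoconvex $f$, it suffices in both parts to test the steps with $g(x')\ne0$.*

*Proof.* By Lemma 1, each of the sign hypotheses gives property (S). We first show that (S) implies (16).

Every section of every $K_a$ by a plane through an interior point is an ellipse. For $n=2$ this is Lemma 6. For $n\ge3$, apply Lemma 5 in a three-dimensional affine subspace containing the plane.

Fix a level $a\in(\min_\Omega f,b)$. A convex body whose plane sections through an interior point are all ellipses is an ellipsoid [3, §16]. After an affine change of variables, we may therefore assume that $K_a$ is the unit ball.

By Lemma 4, in each plane through the origin all the level curves are circles centred at the origin. Any two points lie in such a plane. Hence $\Omega$ is a ball or the whole space, and $f$ is a nondecreasing function of $\|x\|$ on $\Omega$. By (A3), this function is strictly increasing. This proves (16).

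Now suppose that (16) holds. If $f$ is pseudoconvex, or if $F$ is convex or concave, then $F'>0$ on $(0,R)$. So every exact step ends at the minimizer of $q$ on its line. With $r=q(x)$ and $r'=q(x')$, we have $\nabla q(x)^Ts=-2(r-r')$, and therefore
$$\theta(x,x')=6\big[F(r)-F(r')-F'(r)(r-r')\big]=-6(r-r')^2\,\frac{\partial}{\partial r}\,\frac{F(r)-F(r')}{r-r'}. \tag{17}$$
Since $n\ge2$, every pair $0<r'<r<R$ arises from an exact step with $g(x')\ne0$. By (17), $\theta\le0$ on these steps forces $F$ to be convex, and $\theta\ge0$ forces it to be concave. Both converse statements also follow from (17). $\square$

The restriction to $\Omega=\mathbb R^2$ cannot be removed. On bounded plane domains there is an infinite-dimensional family of other solutions.

**Theorem 3.** *Let $\Omega\subset\mathbb R^2$ be the open region bounded by an arbitrary oval $\Gamma$.*

(a) *There is a function $f\in C^3(\mathbb R^2)$, convex on $\Omega$, such that Assumption 1 holds with this $\Omega$ and $\theta\le0$ on every exact step.*

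(b) *For any $f$ that satisfies Assumption 1 and property (S) with this $\Omega$, every curve $\partial K_a$, $\min_\Omega f<a<b$, belongs to the affine curve shortening flow of $\Gamma$.*

*Proof.* Let the flow of $\Gamma$ shrink to the origin after time $T$. For $x\in\overline\Omega$, let $\tau(x)\in[0,T]$ be the remaining lifetime of the curve through $x$. The function $\tau$ is continuous, and it is smooth away from the origin.

(a) Since $\|\nabla\tau\|=\kappa^{-1/3}$, we have
$$D^2\tau[J\nabla\tau,J\nabla\tau]=\kappa\|\nabla\tau\|^3=1,$$
where $J$ is the rotation through a right angle. Differentiate this identity along $v=J\nabla\tau$. With $H=D^2\tau$, we get
$$D^3\tau[v,v,v]+2(Hv)^TJ(Hv)=0.$$
The second term is zero. Hence $D^3\tau[e,e,e]=0$ for the unit tangent $e$ of a level curve.

Next we need bounds that are uniform near the origin. Let $V$ be the enclosed area and $\rho=1/\kappa$. By Theorem 1(a), $V^{-1/2}\rho$ lies between positive constants and has bounded $\omega$-derivatives of each order. Since $dV/d\tau=\int\rho^{2/3}d\omega$, the area $V$ is comparable to $\tau^{3/2}$.

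At a given point put $r=\tau^{3/4}$, and rescale space by $1/r$ and time by $1/r^{4/3}$. The parametrization $x(\omega,\tau)$ satisfies
$$x_\omega=\rho e,\qquad x_\tau=\rho^{-1/3}\nu+(\rho^{-1/3})_\omega\,e,$$
and (15) expresses $\tau$-derivatives through $\omega$-derivatives. After rescaling, this parametrization therefore has bounded derivatives and a Jacobian bounded away from zero. For $W=\log\tau$, it follows that
$$r^j\|D^jW\|\le C\ \ (j=1,2,3),\qquad r\|\nabla W\|\ge c,\qquad r^2D^2W[e,e]\ge c,\qquad D^3W[e,e,e]=0$$
on $\overline\Omega\setminus\{0\}$, for some constants $c,C>0$.

Let $v$ be a unit vector with $p=r\,\nabla W^Tv\ge0$. Its normal component is at most $p/c$. After enlarging $C$, we obtain
$$r^2D^2W[v,v]\ge c-Cp,\qquad r^3\big|D^3W[v,v,v]\big|\le Cp .$$
Put $f=\tau^M=\exp(MW)$. Then
$$r^2D^2f[v,v]\ge Mf\,\big(Mp^2+c-Cp\big),$$
$$r^3D^3f[v,v,v]\ge Mf\,p\,\big(M^2p^2+3M(c-Cp)-C\big)\ge Mf\,p\,\big(3Mc-C-\tfrac94C^2\big).$$
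Choose $M\ge3$ so large that both right sides are nonnegative for all $p\ge0$.

The derivatives of $f$ of order at most three are $O(\tau^{M-9/4})$, so $f$ is $C^3$ at the origin. The first inequality shows that $f$ is convex on $\Omega$. Extend $f$ smoothly outside $\Omega$ so that it increases strictly along rays from the origin. Then Assumption 1 holds with $b=T^M$.

For an exact step, let $\varphi(t)=f(x'+t(x-x'))-f(x')$. Then $\varphi'(0)=0$ and $\varphi'>0$ on $(0,1]$. The second inequality shows that $\varphi'$ is convex on $[0,1]$. Hence $\varphi(1)\le\frac12\varphi'(1)$, and $\theta\le0$ by (7).

(b) Let $D_t=\{x\in\overline\Omega:\tau(x)\le t\}$, and fix a level $a_1$. For $0<\lambda<1$ and $a$ close to $b$, we have $\lambda D_T\subset K_a\subset D_T$. By Lemma 6, the flow takes $K_a$ to $K_{a_1}$ in some time $\Delta(a)$. Comparison and scaling give
$$\lambda D_{T-\lambda^{-4/3}\Delta(a)}\subset K_{a_1}\subset D_{T-\Delta(a)} .$$
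Since $K_{a_1}$ has interior points, $\Delta(a)$ increases to a limit $\Delta<T$ as $a\to b$. Letting $a\to b$ and then $\lambda\to1$ gives $K_{a_1}=D_{T-\Delta}$. $\square$

## 4 Consequences for the MDK algorithm

Every descent direction is the steepest descent direction for some preconditioner. Theorem 2 therefore identifies the functions on which the modification has no effect under any preconditioning.

**Corollary 1.** *Assume the hypotheses of Theorem 2, and let $f$ be pseudoconvex on $\Omega$. Run the MDK algorithm with exact steps, once with weights $\psi_k>0$ and once with $\psi_k=0$. The two runs coincide on $x\mapsto f(Bx)$, for every invertible matrix $B$ and every starting point in $B^{-1}\Omega$, if and only if $f$ has the form (16) with $F$ convex. Otherwise, for some $B$ and some starting point, they differ already at $x_2$.*

*Proof.* If (16) holds with $F$ convex, the runs coincide by (6) and Theorem 2(a).

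Otherwise, Theorem 2 gives an exact step $(x,x')$ with $\theta>0$ and $g(x')\ne0$. Since $g(x)^Ts<0$, there is a symmetric positive definite $H$ with $Hg(x)=-s$. Take $B=H^{1/2}$ and start from $B^{-1}x$. The first step of both runs is then the given step, written in the new variables.

In these variables, $g_1\ne0$ is orthogonal to $d_0=-g_0$, and $\beta_1^{DK}=\|g_1\|^2/\|g_0\|^2>0$. By (6), the two values of $\beta_1$ differ. The two directions $d_1$ are not parallel, so the points $x_2$ differ. $\square$

The experiments in [7] use the strong Wolfe conditions
$$f(x')\le f(x)+\delta\,g(x)^Ts,\qquad |g(x')^Ts|\le\sigma\,|g(x)^Ts|, \tag{18}$$
with $g(x)^Ts<0$. On an exact step, $\theta\ge0$ is precisely the first of these conditions, the Armijo condition, with $\delta=\frac12$.

**Corollary 2.** *Assume the hypotheses of Theorem 2.*

(a) *Let $0<\delta\le\frac12$ and $0<\sigma<1$. Unless $f$ has the form (16) with $F$ convex, some step in $\Omega$ satisfies (18) and has $\theta>0$.*

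(b) *Let $f$ be pseudoconvex on $\Omega$. Every exact step satisfies the Armijo condition for every $\delta<\frac12$ if and only if $f$ has the form (16) with $F$ concave.*

*Proof.* An exact step with $\theta>0$ satisfies (18), so (a) follows from Theorem 2(a). For (b), let $\delta\uparrow\frac12$ and apply Theorem 2(b). $\square$

Because Theorem 2 requires only one derivative, it can be applied to limits of functions with Lipschitz gradient. This gives a stability result. Below, $y=g(x')-g(x)$.

**Corollary 3.** *For every $n\ge2$, $Q\ge1$ and $\varepsilon>0$, there is $\eta>0$ with the following property. Let $f$ be uniformly convex on $\mathbb R^n$ with constant $\mu$ and minimizer $x^*$, and let $g$ be Lipschitz with constant $L\le Q\mu$. If $\theta\le\eta\,s^Ty$ on every exact step, then for every $a>f(x^*)$ there is an ellipsoid $E$ centred at the origin such that*
$$x^*+E\subset\{f\le a\}\subset x^*+(1+\varepsilon)E .$$

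*Proof.* Suppose that the conclusion fails for functions $f_j$ and levels $a_j$, with $\eta_j\to0$. Translations and positive scalings of the variable and of the function preserve $\theta/s^Ty$ and $L/\mu$. We may therefore assume that $x^*=0$, $f_j(0)=0$, $\mu=1$ and $a_j=1$.

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, together with the gradients, to a uniformly convex $C^1$ function $f$. Each exact step of $f$ is the limit of the exact steps of $f_j$ with the same starting point and direction. Hence $\theta\le0$ on every exact step of $f$.

By Theorem 2, $\{f\le1\}$ is an ellipsoid centred at the origin. The sets $\{f_j\le1\}$ converge to it, which is a contradiction. $\square$

Thus, if some level set of such a function fails these inclusions for every $E$, the denominator in (6) exceeds $1+\psi_k\eta$ on some exact step whenever $\psi_k>0$.

## 5 Conclusion

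Under Assumption 1, in at least three variables or on the whole plane, the truncated correction (5) vanishes on all exact steps exactly for convex transforms of a positive definite quadratic. Among pseudoconvex functions, $\theta$ is nonnegative on all exact steps exactly for the concave transforms. On a plane region bounded by an oval, the ellipses are replaced by the affine curve shortening flow of the boundary.

These results concern steps in all descent directions, or equivalently all preconditioners. We do not classify the functions on which the two algorithms agree in one fixed coordinate system, and the proof of Corollary 3 gives no explicit value of $\eta$.
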